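# Estimating Treatment Effects in Mover Designs with Few Movers per Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mover designs identify average causal effects when parallel trends and effect homogeneity hold conditional on covariates. They are often applied, however, to data with only a few movers per treatment, where conditioning on a continuous covariate breaks the mobility network into tiny pieces. I determine what can still be learned. Suppose the number of treatments is proportional to the number of movers $N$, effects and trends have smoothness $s$ in $p$ covariates, and mobility is unrestricted apart from an overlap condition that limits the dependence between origin and destination to $\lambda<1$. Then comparisons between large groups of treatments, and the variance of average treatment effects, can be estimated consistently. For each of them the minimax error is
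$$\exp\Big\{-(1+o(1))\sqrt{2(s/p)\operatorname{arccosh}(1/\lambda)\log N}\Big\}.$$
A weighting estimator that balances successive batches of movers on successively coarser covariate bins attains this rate without estimating any propensity score. No estimator converges at a power of $N$, whatever the value of $s$.

## 1 Introduction

Much of what economists know about the effects of firms and places comes from people who move between them (Abowd et al., 1999; Card et al., 2013; Finkelstein et al., 2016). Most pairs of treatments exchange no movers, so these studies compare them through chains of moves made by different people. Hull (2018) showed that the usual two-way fixed effects regression need not be causal when effects differ along such chains. His remedy is to chain only movers with the same covariates. Conditional parallel trends and conditional effect homogeneity then identify a *mover average treatment effect* (MATE) for every treatment.

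Hull's discussion of estimation assumes $\sqrt N$-consistent two-step estimators built from origin-destination propensity scores. Some of the applications that motivate it have a million treatments and few movers at each. There the remedy appears to destroy the design. Removing bias requires narrow covariate bins, but within a narrow bin almost no mover shares a treatment with anyone else. It is not evident that the conditional assumptions allow consistent estimation of any causal parameter.

This paper shows that they do, and finds the best possible rate. I study two summaries commonly reported from mover designs: the projection of effects on a treatment characteristic, and the variance of effects across treatments. When the number of movers per treatment stays bounded, both have minimax root mean squared error $\varepsilon_N^{1+o(1)}$, where
$$\varepsilon_N=\exp\Big\{-\sqrt{2(s/p)\,g\log N}\Big\},\qquad g=\operatorname{arccosh}(1/\lambda).\tag{1}$$
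The estimator that attains this rate draws on rare chains whose length is of order $\sqrt{\log N}$. It matches covariates very closely at the start of a chain and more loosely along it. The lower bound shows that this pattern is optimal, including the constant in the exponent of (1).

The analysis connects two literatures on mover designs. The first asks what they identify. Kline (2024) and Huang et al. (2026) study how firm effects aggregate the wage changes of movers, and the latter reject, in Italian data, the hypothesis that different chains give the same answer. The second concerns limited mobility (Andrews et al., 2008; Jochmans and Weidner, 2019; Kline et al., 2020). It allows proportionally many treatments, but works with a linear model on a connected set. Bonhomme et al. (2019) allow heterogeneous effects by grouping firms into a few classes. Here every treatment has its own unknown effect function and treatments are not grouped. To my knowledge, even consistency was open in this setting. Kramer et al. (2026) study many treatments under unconfoundedness and sparsity, where chains do not arise.

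The closest statistical work concerns linear regression with more regressors than observations and an unknown design covariance. Kong and Valiant (2018) estimate explained variance by approximating the inverse covariance with a polynomial, and Lu (2026) finds the exact polynomial rate for linear functionals in the proportional regime. I use their idea of approximating the inverse, which is related to the higher-order influence functions of Robins et al. (2008). The present problem has a separate unknown design matrix at each covariate value, and each observation involves only two treatments. Both the rate and its proof are different as a result. Aronow and Lopatto (2026) and Hou and Li (2026) study the cost of rough covariate designs in other nonparametric problems.

Several further tools are borrowed. The estimator combines covariate balancing (e.g. Zubizarreta, 2015) with Chebyshev iteration and the cascadic multigrid method of Bornemann and Deuflhard (1996). The variance estimator uses the combination rule of Smolyak (1963). The lower bound adapts the tridiagonal example from first-order optimization (Nesterov, 2004), and reweights a prior as is done for planted models (e.g. Coja-Oghlan et al., 2018).

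Section 2 sets out the model and the difficulty. Section 3 gives the estimators and the lower bound, and Section 4 concludes. Proofs are in the appendix.

## 2 Mover Designs with Many Treatments

We observe $N$ independent and identically distributed movers over two periods. Mover $i$ has covariates $X_i\in[0,1]^p$, an origin $J_{i0}$, a different destination $J_{i1}$, and outcome growth $\Delta Y_i=Y_{i1}-Y_{i0}$. Treatments are labeled $0,\dots,J-1$, and $W_i=(J_{i0},J_{i1},X_i)$. Throughout, $N\to\infty$ with $N/J$ bounded away from zero and infinity.

### 2.1 Assumptions and Parameters

Let $Y_{i0}^j$ be the initial potential outcome under treatment $j$, and $Y_{i1}^{o\to j}$ the later potential outcome under $j$ after starting at $o$. Write $Y_{i1}^j=Y_{i1}^{J_{i0}\to j}$. The identifying assumptions are those of Hull (2018), in the form needed for a sample of movers.

**Assumption CPT** (*Conditional parallel trends*): $E[Y_{i1}^{o\to o}-Y_{i0}^o\mid W_i=(o,d,x)]=\tau_o(x)$ does not depend on $d$.

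**Assumption CEH** (*Conditional effect homogeneity*): For each $j$, $E[Y_{i1}^j-Y_{i1}^0\mid W_i=(o,d,x)]=\beta_j(x)$ does not depend on $(o,d)$.

As in Hull's identification proofs, parallel trends applies destination by destination. Nothing is assumed about stayers or outcome persistence. The time-1 mover average treatment effect is $MATE_j=E[\beta_j(X_i)]$. Let $\alpha_j=\tau_j-\beta_j$.

A single $MATE_j$ cannot be estimated consistently from a bounded number of movers, so I consider aggregates. Call $z\in\mathbb R^J$ *standardized* if its entries have mean zero and mean square one, and define
$$\theta(z)=\frac1J\sum_j z_j\,MATE_j,\qquad V=\frac1J\sum_j\big(MATE_j-\overline{MATE}\big)^2.$$
The first parameter is the slope from regressing the MATEs on a known characteristic $z$. If $z_j=\pm1$ splits the treatments in half, then $2\theta(z)$ is the difference in average effects between the halves. The second is the causal counterpart of the variance of firm or place effects.

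Call a function of origin and destination *additive* if it has the form $f(o,d)=u_o+v_d$. Write
$$(f,f')=J^{-2}\sum_{o,d}f(o,d)f'(o,d),\qquad |f|^2=(f,f).$$
A vector $z\in\mathbb R^J$ is identified with the additive function $z_d$. Fix $s>0$, $B>1$ and $\lambda\in(0,1)$.

**Assumption SM** (*Smooth means*): Each $\alpha_j$ and $\beta_j$ has Hölder norm of order $s$ at most $B$. Moreover $|\Delta Y_i|\le B$, and $X_i$ has a density between $1/B$ and $B$.

**Assumption MO** (*Mobility overlap*): For almost every $x$ and every additive $f$,
$$(1-\lambda)|f|^2\le E[f(J_{i0},J_{i1})^2\mid X_i=x]\le(1+\lambda)|f|^2.$$

The Hölder norm bounds all derivatives up to order $\bar s=\lceil s\rceil-1$, and the $(s-\bar s)$-Hölder constants of those of order $\bar s$.

Assumption MO is a quantitative version of the requirement that population chains link all treatments at each $x$. When origins and destinations are each uniformly distributed given $x$, it says exactly that their maximal correlation is at most $\lambda$. Most pairs of treatments may have no flow between them, and the flows may depend on $x$ in any measurable way.

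Let $\mathcal P_N$ denote the set of populations satisfying the four assumptions.

### 2.2 The Cost of Conditioning

The problem would be easy if mobility probabilities were known.

**Lemma 1**: In every population in $\mathcal P_N$,
$$E[\Delta Y_i\mid W_i=(o,d,x)]=\mu(o,d,x)\equiv\alpha_o(x)+\beta_d(x).$$
For each standardized $z$ there is a weight $r^*(W_i)$, determined by $z$ and the propensity scores $P(J_{i0}=o,J_{i1}=d\mid X_i)$, such that $\theta(z)=E[r^*(W_i)\Delta Y_i]$ and $E[r^*(W_i)^2]\le1/(1-\lambda)$.

Known propensity scores thus give a $\sqrt N$-consistent weighted average. But there are about $J^2$ of these functions and only $O(J)$ observations.

Running a mover regression within covariate bins meets a similar obstacle. If bins have side $h$, the expected number of other movers who share both a bin and a treatment with a given mover is $O(h^p)$. A fixed $h$ leaves a bias, while $h\to0$ leaves almost every mover isolated in her bin.

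## 3 Estimating Aggregate Mover Treatment Effects

### 3.1 Sequential Balancing

By Lemma 1, a weighted sum of outcome changes is nearly unbiased for $\theta(z)$ if the same weighted sum of $f(W_i)$ is close to $E[(z,f(X_i))]$ for smooth additive $f$. Here $f(x)$ denotes $f(\cdot,\cdot,x)$. I build the weights in batches, with each batch correcting the imbalance left by those before it.

Choose $\lambda_1\in(\lambda,1)$ and integers $a\ge1$ and $S\ge0$. Put
$$g_1=\operatorname{arccosh}(1/\lambda_1),\qquad b=\lceil(as\log2+\log4)/g_1\rceil,\qquad K=b(S+1).$$
Let $\mathcal H_\ell$ be the space of functions $u_o(x)+v_d(x)$ whose components are polynomials of degree at most $\bar s$ on each dyadic cube of side $2^{-a\ell}$. Split the sample into batches $0,\dots,K$ of size $n=\lfloor N/(K+1)\rfloor$, and let $\hat E_t$ denote the average over batch $t$. Batch 0 defines an inner product and an initial imbalance:
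$$\langle f,f'\rangle_0=\hat E_0[(f(X_i),f'(X_i))],\qquad I_0(f)=\langle z,f\rangle_0 .$$

Steps $t=1,\dots,K$ come in groups of $b$. The first group has resolution $\ell(t)=S$, the next has resolution $S-1$, and so on down to $0$. Within each group the step sizes $\omega_t$ run through the values
$$\Big(1-\lambda_1\cos\frac{(2v-1)\pi}{2b}\Big)^{-1},\qquad v=1,\dots,b.$$
At step $t$, let $r_t\in\mathcal H_{\ell(t)}$ solve $\langle r_t,f\rangle_0=I_{t-1}(f)$ for all $f\in\mathcal H_{\ell(t)}$, and update
$$I_t(f)=I_{t-1}(f)-\omega_t\hat E_t[r_t(W_i)f(W_i)].$$
The resulting weighted sum is
$$\tilde\theta_S(z)=\sum_{t=1}^K\omega_t\hat E_t[r_t(W_i)\Delta Y_i].\tag{2}$$
Set it to zero if $\langle\cdot,\cdot\rangle_0$ is singular on $\mathcal H_S$. The estimator $\hat\theta(z)$ is (2) truncated to $[-B,B]$.

**Proposition 1**: For every $\delta>0$, one can choose $\lambda_1$, $a$ and $S\asymp\sqrt{\log N}$, using only $(s,p,\lambda,\delta,N)$, so that for all large $N$
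$$\sup_{z\text{ standardized}}\ \sup_{P\in\mathcal P_N}\ E\big[(\hat\theta(z)-\theta(z))^2\big]^{1/2}\le\varepsilon_N^{1-\delta}.$$

Every slope is therefore consistently estimable, whether or not the observed network is connected. No large matrix is inverted, because $r_t$ has a closed form in terms of one fixed-size Gram matrix per cube.

The following calculation explains the rate. Unwinding the recursion expresses each weight as a sum over chains of earlier movers. Each link reduces the bias by a factor of about $e^{-g}$. A link that matches covariates to within $h$ multiplies the variance by about $h^{-p}$, since such links are rare. To reach a final bias of $e^{-gK}$, link $t$ needs only $h^s\approx e^{-g(K-t)}$, because its matching error is already damped by the links before it. The variance is then about
$$N^{-1}\exp\{(p/s)gK^2/2\}.$$
Taking $K$ as large as this allows gives (1). The same calculation with a single bin width gives an exponent smaller by a factor of $\sqrt2$.

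### 3.2 The Variance of Effects

Expression (2) is linear in $z$. It can therefore be written $(z,\tilde\theta_S)$ for a mean-zero vector $\tilde\theta_S$, which estimates the centered MATEs. The entries of this vector are very noisy, but they have little bias on average. Compute vectors $\tilde\theta'_\ell$ and $\tilde\theta''_\ell$ for $\ell=0,\dots,S$ from two halves of the sample, and let $\hat V$ be
$$\sum_{\ell=0}^{S}(\tilde\theta'_\ell,\tilde\theta''_{S-\ell})-\sum_{\ell=0}^{S-1}(\tilde\theta'_\ell,\tilde\theta''_{S-1-\ell})\tag{3}$$
truncated to $[0,B^2]$.

**Proposition 2**: With the choices made in Proposition 1, for all large $N$,
$$\sup_{P\in\mathcal P_N}E\big[(\hat V-V)^2\big]^{1/2}\le\varepsilon_N^{1-\delta}.$$

The simpler product $(\tilde\theta_S',\tilde\theta_S'')$ would require two long chains to start at the same treatment. Formula (3) pairs long chains with short ones, and so loses nothing in the exponent.

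### 3.3 Optimality

The next result shows that no other use of the data does better.

**Proposition 3**: Let $z$ be any sequence of standardized vectors with uniformly bounded entries. For every $\delta>0$ and all large $N$,
$$\inf_{\check\theta}\sup_{P\in\mathcal P_N}E\big[(\check\theta-\theta(z))^2\big]^{1/2}\ge\varepsilon_N^{1+\delta},\qquad \inf_{\check V}\sup_{P\in\mathcal P_N}E\big[(\check V-V)^2\big]^{1/2}\ge\varepsilon_N^{1+\delta},$$
where the infima are over all estimators.

**Corollary to Propositions 1–3**: For $V$, and for $\theta(z)$ with any such $z$, the minimax root mean squared error is
$$\exp\Big\{-(1+o(1))\sqrt{2(s/p)\operatorname{arccosh}(1/\lambda)\log N}\Big\}.$$

The populations used to prove Proposition 3 are favorable in most familiar respects. Effects do not change over time, outcomes do not persist, trends are zero, and flows are symmetric. Every treatment has nearly the same size and nearly the same covariate distribution. The bound is unchanged if the researcher also observes outcome levels, or any number of comparable stayers. The difficulty is that the pattern of flows between treatments varies with the covariates in an unknown way.

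The proof gives each treatment about $\sqrt{\log N}$ hidden attributes. Attributes that matter less for outcomes vary more rapidly with $x$. Movers tend to choose destinations whose attributes are correlated with the neighboring attributes of their origin, so information passes through the list of attributes one move at a time. Outcome growth reflects only the last attribute, while the sign of $\theta(z)$ enters only through the first. Detecting that sign requires a chain with the same fine-to-coarse pattern that the estimator uses, but slightly longer than any in the sample.

## 4 Conclusions

Conditional parallel trends and conditional effect homogeneity remain informative when each treatment has only a few movers. They allow consistent estimation of group comparisons and of the dispersion of effects, without a model for mobility and without grouping treatments. They do not support conventional precision. Lemma 1 and Proposition 3 show that not knowing the propensity scores moves the best rate for $\theta(z)$ from $N^{-1/2}$ to one slower than every power of $N$. A uniform guarantee of greater accuracy must rest on further assumptions.

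These results are asymptotic, and they determine the exponent of the risk rather than its finite-sample size. They take $s$ and $\lambda$ as known and fixed, which excludes networks with severe bottlenecks or very unequal treatment sizes. They also leave open how much is gained by assuming that mobility varies smoothly with the covariates.

## Appendix

The letter $C$ denotes constants that may depend on the fixed model and tuning parameters, but not on $N$ or the population.

### Proof of Lemma 1

For a mover from $o$ to $d$,
$$\Delta Y_i=(Y_{i1}^d-Y_{i1}^o)+(Y_{i1}^{o\to o}-Y_{i0}^o).$$
Its conditional mean is $\beta_d(x)-\beta_o(x)+\tau_o(x)$. Since $z$ has mean zero, $\theta(z)=E[(z,\mu(X_i))]$.

Define the operator $\Sigma_x$ on additive functions by $(\Sigma_xf,f')=E[ff'\mid X_i=x]$. Its eigenvalues are at least $1-\lambda$. Put $r^*(x)=\Sigma_x^{-1}z$. Then $E[r^*\Delta Y_i\mid X_i=x]=(z,\mu(x))$, and $E[r^{*2}\mid X_i=x]=(z,\Sigma_x^{-1}z)\le1/(1-\lambda)$. $\square$

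### Proof of Proposition 1

Let $\vartheta$ be the vector of centered MATEs, so that $\theta(z)=(z,\vartheta)$ and $V=|\vartheta|^2\le B^2$.

**Lemma A1**: Let $S=O(\sqrt{\log N})$. For large $N$ there is an event $\mathcal E$ of probability at least $1-1/N$ on which $\tilde\theta_S-\vartheta=\bar D+\tilde D$, where
$$|\bar D|\le C2^{-asS},\qquad E[(z,\tilde D)^2\mathbf 1_{\mathcal E}]\le|z|^2\,\Gamma_S/N\quad\text{for all }z,$$
and $\Gamma_S\geq1$ satisfies $\log\Gamma_S=\tfrac12abpS^2\log2+O((S+1)\log(S+2))$.

*Proof.* Write $\|f\|^2=E[f(W_i)^2]$ and $\|f\|_0^2=\langle f,f\rangle_0$.

*The event.* Each finest cube contains $N^{1-o(1)}$ observations of batch 0 in expectation, and there are $N^{o(1)}$ cubes. The population Gram matrix of rescaled monomials on a cube, divided by the cube's volume, has eigenvalues bounded above and below. By Bernstein's inequality, with probability at least $1-1/N$ all sample Gram matrices are within a factor $1+o(1)$ of their population values. Call this event $\mathcal E$. On it, Assumption MO gives
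$$(1-\lambda_1)\|f\|_0^2\le\|f\|^2\le(1+\lambda_1)\|f\|_0^2\qquad\text{for }f\in\mathcal H_S.\tag{4}$$
Condition on batch 0 and suppose that $\mathcal E$ holds. The reproducing kernel of $\mathcal H_\ell$ under $\langle\cdot,\cdot\rangle_0$ is
$$\mathcal K_\ell(w,w')=\big(J\mathbf 1[o=o']+J\mathbf 1[d=d']-1\big)\,\kappa_\ell(x,x').$$
Here $\kappa_\ell$ is the kernel for the piecewise polynomials in $x$. It vanishes unless $x$ and $x'$ share a cube, and $|\kappa_\ell|\le C2^{ap\ell}$.

Define $A_\ell f=E[\mathcal K_\ell(\cdot,W_i)f(W_i)]$, so that $\langle A_\ell f,f'\rangle_0=E[ff']$ for $f'\in\mathcal H_\ell$. This operator is self-adjoint in $L^2(P)$ and vanishes on the orthogonal complement of $\mathcal H_\ell$. By (4), its eigenvalues on $\mathcal H_\ell$ lie in $[1-\lambda_1,1+\lambda_1]$. Assumption MO applied to indicators bounds each conditional origin and destination probability by $2/J$. Hence $\|A_\ell f\|_\infty\le C\|f\|_\infty$.

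*An error identity.* Define $f_K=\mu$ and $f_{t-1}=f_t-\omega_tA_{\ell(t)}f_t$. Below, $E$ applied to a function of an observation integrates over a new observation, holding $r_t$ fixed. We have $I_{t-1}(A_{\ell(t)}f_t)=\langle r_t,A_{\ell(t)}f_t\rangle_0=E[r_tf_t]$, so
$$I_t(f_t)=I_{t-1}(f_{t-1})-\omega_t(\hat E_t-E)[r_tf_t].$$
Also $\tilde\theta_S(z)=\sum_t\omega_t\hat E_t[r_t(\Delta Y-\mu)]+I_0(\mu)-I_K(\mu)$. Combining these,
$$\tilde\theta_S(z)-\theta(z)=-I_0(f_0)+\{I_0(\mu)-\theta(z)\}+\sum_{t=1}^K\omega_t(\hat E_t-E)[r_t(\Delta Y-\mu+f_t)].\tag{5}$$
Each term is linear in the mean-zero vector $z$. Let the mean-zero vector $\bar D$ represent the first term, and $\tilde D$ the other two.

*Bias.* Let $T_b$ be the Chebyshev polynomial of degree $b$. The product of $1-\omega_ty$ over one group of steps equals
$$T_b((1-y)/\lambda_1)/T_b(1/\lambda_1).$$
This is one at $y=0$. On $[1-\lambda_1,1+\lambda_1]$ its modulus is at most $2e^{-bg_1}\le2^{-as}/2$.

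The backward recursion for $f_t$ passes through resolutions $0,1,\dots,S$ in that order. Let $f^{(\ell)}$ be its value after resolution $\ell$, with $f^{(-1)}=\mu$. Since $\mu-f^{(\ell-1)}\in\mathcal H_\ell$, the part of $f^{(\ell-1)}$ orthogonal to $\mathcal H_\ell$ is the same as that of $\mu$. By Taylor's theorem its norm is at most $C2^{-as\ell}$. Therefore
$$\|f^{(\ell)}\|\le C2^{-as\ell}+\tfrac122^{-as}\|f^{(\ell-1)}\|,$$
and induction gives $\|f_0\|=\|f^{(S)}\|\le C2^{-asS}$.

The function $f_0$ is the sum of an element of $\mathcal H_S$ and a Taylor remainder bounded uniformly by $C2^{-asS}$. Thus (4) gives $\|f_0\|_0\le C2^{-asS}$ as well. Finally $|\bar D|\le\|f_0\|_0$.

*Variance.* We have $r_1=z$, and $r_{t+1}$ is the $\langle\cdot,\cdot\rangle_0$-projection onto $\mathcal H_{\ell(t+1)}$ of
$$r_t-\omega_t\hat E_t[r_t(W_i)\mathcal K_{\ell(t)}(\cdot,W_i)].$$
Given earlier batches, this function has mean $r_t-\omega_tA_{\ell(t)}r_t$. Its variance in $\|\cdot\|_0$ is at most
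$$\omega_t^2n^{-1}E[r_t(W_i)^2\mathcal K_{\ell(t)}(W_i,W_i)]\le C(J/n)2^{ap\ell(t)}\|r_t\|_0^2.$$
As $J/n\le CK$, it follows that for every $t$
$$E\|r_t\|_0^2\le|z|^2(CK)^K2^{abpS(S+1)/2}.$$
The sum in (5) consists of martingale differences, and $|\Delta Y-\mu+f_t|\le C^K$. Its second moment is therefore at most $Kn^{-1}C^K\max_tE\|r_t\|_0^2$. The middle term of (5) has unconditional second moment at most $C|z|^2/n$. These bounds give the stated $\Gamma_S$. $\square$

To prove the proposition, take $\delta_1\in(0,1)$ and
$$S=\Big\lfloor(1-\delta_1)\sqrt{2\log N/(abp\log2)}\Big\rfloor.$$
Then $\Gamma_S=N^{(1-\delta_1)^2+o(1)}\le N^{1-\delta_1}$ for large $N$. Truncation cannot increase the error, and it bounds the error off $\mathcal E$. The root mean squared error is thus at most
$$C2^{-asS}+CN^{-\delta_1/2}\le C\varepsilon_N^{(1-\delta_1)\sqrt{as\log2/(bg)}}.\tag{6}$$
As $a\to\infty$, $as\log2/b\to g_1$. As $\lambda_1\downarrow\lambda$, $g_1\to g$. The exponent in (6) therefore exceeds $1-\delta$ for suitable $\delta_1$, $\lambda_1$ and $a$. $\square$

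### Proof of Proposition 2

Apply Lemma A1 to each vector in (3). The $2(S+1)$ events all hold except with probability $O(S/N)$. Write $D'_\ell=\tilde\theta'_\ell-\vartheta$ and $D''_\ell=\tilde\theta''_\ell-\vartheta$, redefining each of them and its two parts to be zero off its own event. When all the events hold, (3) minus $V$ equals
$$(\vartheta,D'_S+D''_S)+\sum_{\ell+\ell'=S}(D'_\ell,D''_{\ell'})-\sum_{\ell+\ell'=S-1}(D'_\ell,D''_{\ell'}).$$
The first term obeys the bound (6). For each of the others, $|(\bar D'_\ell,\bar D''_{\ell'})|\le C2^{-asS}$.

Summing the variance bound of Lemma A1 over an orthonormal basis gives $E|D''_{\ell'}|^2\le C\Gamma_{\ell'}$. By independence of the two halves, $(\tilde D'_\ell,D''_{\ell'})$ and $(\bar D'_\ell,\tilde D''_{\ell'})$ then have second moments at most $C\Gamma_\ell\Gamma_{\ell'}/N$. This is at most $CN^{-\delta_1}$, because $\ell^2+\ell'^2\le S^2$.

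The total error is therefore at most $CS$ times (6). Since $S=\varepsilon_N^{-o(1)}$, the result follows. $\square$

### Proof of Proposition 3

I construct two mixtures of populations with opposite values of $\theta(z)$ and nearly the same distribution of the data. Distances between covariates are in the supremum norm. For vectors of hidden attributes, $|\cdot|$ is the Euclidean norm.

#### Step 1: The populations

Fix $\lambda_0\in(0,\lambda)$ and $\delta_2>0$. Put $g_0=\operatorname{arccosh}(1/\lambda_0)$ and
$$k=\Big\lceil(1+\delta_2)\sqrt{2s\log N/(pg_0)}\Big\rceil,\qquad h_m=he^{-g_0(k-m)/s}\quad(m=1,\dots,k).$$
Here $1/h$ is a large fixed integer, chosen in Step 3. Note that $e^{O(k)}=N^{o(1)}$. Also fix constants $C_1$, $C_2$, $\gamma$ and an integer $L$ with
$$C_1=1-2\log(1-\lambda_0),\qquad (L-1)\frac{pg_0}{s}>C_1,\qquad 2<C_2<1+\frac1{\lambda_0},\qquad 0<\gamma<1-\frac{C_2\lambda_0}{1+\lambda_0}.$$
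Put $\rho=\sqrt{C_2\log N}$.

Divide $[0,1]^p$ into *cells* of side $h$, and divide each cell into equal *small cubes* with side between $h_1/2$ and $h_1$. Take a fixed nonzero smooth function with values in $[0,1]$, supported in the interior of the unit cube. Let $\chi$ repeat it on every cell, and let $\chi_*$ repeat it on every small cube. Put $\eta(x)=\chi_*(x)/\log^2N$.

*Attributes.* Take a smooth $\varphi\ge0$, supported in $(-1,1)^p$, with $\sum_{v\in\mathbb Z^p}\varphi(\cdot-v)^2=1$. For $x$ in a given cell define $U_j(x)\in\mathbb R^k$ by
$$U_{jm}(x)=\sum_v\varphi(x/h_m-v)\,\xi_{jmv}.$$
Each cell has its own finite set of coefficients $\xi$. When these are independent standard normals, $U_j(x)\sim\mathcal N(0,I)$. Within a cell, the covariance $R(x,x')$ of $U_j(x)$ and $U_j(x')$ is then diagonal with entries in $[0,1]$. Its $m$th entry vanishes unless $x$ and $x'$ are within $2h_m$.

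Let $T$ be the $k\times k$ matrix with $\lambda_0/2$ just above and below the diagonal and zeros elsewhere. Its norm is at most $\lambda_0$. Let $c_m=\sinh(g_0m)/\sinh(g_0k)$ and $c=(c_1,\dots,c_k)'$, and let $e_m$ denote the coordinate vectors. Then
$$(I-T)c=\tfrac12\lambda_0c_{k+1}e_k,\qquad c_m\le(h_m/h)^s,\qquad c_1\asymp e^{-g_0k}.\tag{7}$$
Let $M(u,u')$ be the density at $u'$ of $\mathcal N(Tu,I-T^2)$ relative to $\mathcal N(0,I)$. It is symmetric in its arguments, and $M(-u,-u')=M(u,u')$.

*Layers and signs.* These will keep the few cycles in the sample from revealing the sign of $\theta(z)$. Let $w_l=w_0(4/\lambda_0^2)^l$ for $l=0,\dots,L+1$, let $w_{-1}=0$, and put $\pi_l=w_{l-1}+w_l$. Choose $w_0$ so that $\sum_l\pi_l=1$. Partition the treatments into layers $0,\dots,L+1$ of sizes $n_l=J\pi_l+O(1)$, with $n_0$ even. Assign signs as follows.

- Layer 0 consists of the $n_0/2$ treatments with the largest $z_j$, which have $\sigma_j=1$, and the $n_0/2$ with the smallest, which have $\sigma_j=-1$.
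- In layers $1,\dots,L$, each treatment has a separate hidden sign $\sigma_j(x)=\pm1$ on each small cube.
- In layer $L+1$, $\sigma_j=0$.

Suppose $|z_j|\le\bar z$. The sum of the $v$ largest entries of $z$ is concave in $v$ and vanishes at $v=0$ and $v=J$. Its maximum is $\frac12\sum_j|z_j|\ge J/(2\bar z)$. The same holds for $-z$, so
$$\frac1J\sum_{j\in\text{layer }0}z_j\sigma_j\ge\frac{n_0}{2\bar zJ},\tag{8}$$
which is bounded away from zero.

The hidden parameter is $\zeta=(\xi,\sigma)$. Under the base law $\Pi_0$, all coefficients are standard normal, all hidden signs are fair, and all are independent.

*Flows and outcomes.* For $j$ in layer $l$ and $j'\ne j$ in layer $l'=\min(l+1,L+1)$, put
$$q(j,j',x)=q(j',j,x)=\frac{w_l}{n_ln_{l'}}\,(1+\sigma_j\sigma_{j'})\,M\big(U_j+\mathbf 1[l=L]\,\eta\sigma_je_1,\ U_{j'}\big),\tag{9}$$
with all functions evaluated at $x$. All other flows are zero. Let $W_i$ have density $q/Z_\zeta$, where $Z_\zeta$ is the total mass of $q$. Call a move between layers $L$ and $L+1$ a *boundary move*. Define
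$$\psi_j(x)=\frac{\chi(x)}{\log^2N}\big\{c'U_j(x)+c_1\eta(x)\sigma_j(x)\big\}.$$
In population $P_\zeta^\pm$, the outcome change takes the values $B/2$ and $-B/2$, with conditional mean $\pm(\psi_d(x)-\psi_o(x))$. If this mean lies outside $[-B/2,B/2]$, clip it. Clipping will not occur on the support of the prior.

The *increment* of a move is $c'(u'-u)$, where $(u,u')$ are the arguments of $M$ in (9). Whenever $q>0$, the difference $\psi_{j'}-\psi_j$ equals $\chi/\log^2N$ times the increment. For moves other than boundary moves, this holds because the two signs agree.

These data arise from the potential outcomes
$$Y_{it}^j=\pm\{\psi_j(X_i)-\psi_{J_{i0}}(X_i)\}+t\{\Delta Y_i-E[\Delta Y_i\mid W_i]\},\qquad t=0,1,$$
taken to be the same for every counterfactual history. Assumptions CPT and CEH hold with $\tau_j=0$ and $\beta_j=\pm(\psi_j-\psi_0)$. The observed initial outcome is zero. Stayers with zero outcome growth and a fixed distribution of treatments and covariates can be added without conveying any information.

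#### Step 2: The prior

Fix $\delta_0\in(0,1/10)$ with $(1+\delta_0)/(1-\delta_0)<B$. Let $Q_x$ be the matrix with entries $Jq(j,j',x)$. Call $\zeta$ *admissible* if:

- **(A1)** Every coefficient $\xi$ is at most $\log N$ in absolute value, and $|U_j(x)|\le\rho$ for all $j$ and $x$.
- **(A2)** For all $x$, the row sums of $Q_x$ are within $\delta_0$ of one and its squared Frobenius norm is at most $e^{C_1k}$. Moreover Assumption MO holds.
- **(A3)** $\theta(z)\ge e^{-g_0k}/\log^5N$ in $P_\zeta^+$.

By (7) and (A1), each $\psi_j$ has Hölder norm $O(k/\log N)=o(1)$. Hence $P^\pm_\zeta\in\mathcal P_N$ for admissible $\zeta$ and large $N$, and the two populations have opposite values of $\theta(z)$. The prior is
$$\Pi(d\zeta)\propto Z_\zeta^N\,\mathbf 1[\zeta\text{ admissible}]\,\Pi_0(d\zeta).$$
Step 5 shows that the admissible set has positive $\Pi_0$-probability.

Regard the design $G=(W_1,\dots,W_N)$ as a multigraph whose vertices are treatment-cell pairs and whose edges are movers. Each hidden variable belongs to one vertex. A connected component is *cyclic* if it is not a tree, with parallel edges counting as a cycle. Define
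$$\nu_G(d\zeta)\propto\prod_iq(W_i)\;\mathbf 1[\text{(A1) holds at all vertices of cyclic components}]\;\Pi_0(d\zeta).$$
Components are independent under $\nu_G$. The factor $Z_\zeta^N$ in the prior cancels the normalization of the likelihood. Thus the posterior of $\zeta$ given $G$ is exactly $\nu_G$ conditioned on admissibility.

#### Step 3: Typical designs

A path of movers with covariates $x_0,\dots,x_n$ is *transmitting* if there are indices $m_0=1,m_1,\dots,m_n=k$ in $\{1,\dots,k\}$ such that, for every $t\ge1$, $|m_t-m_{t-1}|=1$ and $x_t$ is within $2h_{m_t}$ of $x_{t-1}$. Call a design with at most $N$ movers *typical* if:

- **(T1)** Every component has at most $\log N$ vertices.
- **(T2)** At most $N^{\gamma/2}$ vertices lie in cyclic components.
- **(T3)** No cyclic component contains a path of $L$ movers with covariates in one small cube.
- **(T4)** There is no transmitting path.
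- **(T5)** No small cube contains more than $N/\log N$ movers. At most $N/\log^2N$ movers share a treatment with another mover whose covariates are within $2h_2$.

**Lemma A2**: Uniformly over admissible $\zeta$, the design is typical with probability $1-o(1)$.

*Proof.* Fix a connected multigraph with $n$ edges, and a set of covariate $n$-tuples with volume $v$. Consider the expected number of copies of this multigraph in the sample with covariates in that set.

By the row-sum bound, attaching an edge to a new vertex contributes a bounded factor per unit of covariate volume. For a tree, the expected number is therefore at most $JC_0^nv$, where $C_0$ depends only on the upper bound for $N/J$. For a multigraph with exactly one cycle it is at most $e^{C_1k}C_0^nv$. This is because a cycle of length $n'\ge2$ contributes
$$\operatorname{tr}(Q_{x_1}\cdots Q_{x_{n'}})\le2^{n'-2}e^{C_1k}.$$
There are at most $16^n$ shapes of either kind. Choose $h$ so that $32C_0(4h)^p\le e^{-2}$.

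If (T1) fails, some cell contains a tree with $\lfloor\log N\rfloor$ edges. The expected number of these is $O(JN^{-2})$.

Every vertex of a cyclic component lies in a connected subgraph with exactly one cycle. The expected number of such vertices is at most
$$h^{-p}e^{C_1k}\sum_nn(16C_0h^p)^n=N^{o(1)},$$
which gives (T2).

If (T3) fails, extend the path to a spanning tree of its component and add one more edge. The result has one cycle, and $L$ of its $n$ covariates lie in one small cube. There are at most $2^n$ ways to choose those $L$. The expected number of such subgraphs is at most
$$h^{-p}e^{C_1k}(h_1/h)^{p(L-1)}\sum_n(32C_0h^p)^n.$$
This tends to zero by the choice of $L$.

For (T4), there are at most $2^n$ index sequences of length $n$, and each visits all of $2,\dots,k$. The expected number of transmitting paths is at most
$$JC_0\sum_n\big(2C_0(4h)^p\big)^n\prod_{m=2}^k(h_m/h)^p\le CN\exp\Big\{-\frac{pg_0}{2s}(k-1)(k-2)\Big\}.$$
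This tends to zero by the choice of $k$.

Finally, a small cube contains $O(Nh_1^p)$ movers in expectation, and the second count in (T5) has expectation $O(Nh_2^p)$. Chernoff's inequality with a union bound handles the first count, and Markov's inequality handles the second. $\square$

In the next two steps, $G$ is any typical design for which $\nu_G$ has a positive normalizing constant. All bounds are uniform over such $G$.

#### Step 4: Outcomes do not reveal the sign

**Lemma A3**: Under $\nu_G$, the vector of increments has the same distribution as its negative. Moreover, conditional on the signs:

1. At each vertex of a tree component, the vector of coefficients is normal with identity covariance and a mean of norm at most $1/\log N$.
2. $J^{-1}\int\sum_j|c'E[U_j(x)]|\,dx=o(c_1/\log^2N)$, where the sum is over treatments whose vertex at $x$ lies in a tree component.

*Proof.* By independence, symmetry can be checked one component at a time.

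*Cyclic components.* Call a sign on a small cube *tied* if its treatment is in layer 0, or is joined to layer 0 by movers in that small cube through layers $0,\dots,L$. By (T3), no sign in layer $L$ is tied.

Negate all coefficients and all untied signs in the component. Each product $\sigma_j\sigma_{j'}$ in the likelihood is unchanged, and both arguments of each factor $M$ are negated. Condition (A1) is also unchanged. This map therefore preserves $\nu_G$ and negates every increment.

*Tree components.* Fix the signs, and first omit the shifts $\eta\sigma_je_1$ from (9). Each factor $M$ integrates to one over the coefficients of a leaf. Removing leaves in turn shows that the resulting law is a centered Gaussian, under which the coefficients of each single vertex are standard normal.

The same argument describes an edge from $j$ to $j'$ with covariate $x$. Given everything on the side of $j$, we have $U_{j'}(x)\sim\mathcal N(TU_j(x),I-T^2)$. Given also $U_{j'}(x)$, the mean of $U_{j'}(x')$ is $R(x',x)U_{j'}(x)$.

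Restoring a shift adds a linear function of the coefficients to the log density. The covariance is therefore unchanged, and the effects of different boundary moves on the mean add up. It is enough to consider one boundary move, between $j$ in layer $L$ and $j'$, with covariate $x_0$ and shift $y_0=\eta(x_0)\sigma_j(x_0)e_1$.

With this shift alone, $U_j(x_0)$ has mean zero and $U_{j'}(x_0)$ has mean $Ty_0$. The conditional law of everything else given this pair is unchanged. Means on the side of $j$ thus remain zero. Along a path leading away from $j'$, with covariates $x_1,x_2,\dots$, define
$$y_n=R(x_n,x_{n-1})\,Ty_{n-1}.\tag{10}$$
At $x_n$, the attributes have mean $y_n$ at the near end of edge $n$ and mean $Ty_n$ at its far end. By (7), the contribution to the mean increment of that edge is, up to sign,
$$c'(I-T)y_n=\tfrac12\lambda_0c_{k+1}\,e_k'y_n .$$
This also holds for $n=0$, since the boundary move's own increment includes its shift.

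The matrix $T$ links only adjacent coordinates, and the $m$th entry of $R$ vanishes beyond distance $2h_m$. So $e_k'y_n\ne0$ would require a transmitting path. By (T4), all increments have mean zero. They are jointly normal given the signs, and hence symmetric.

*The two bounds.* Both $T$ and $R$ are contractions, and the map from a vertex's coefficients to $U_j(x)$ has orthonormal rows. Each boundary move therefore shifts the coefficients of a vertex by at most $|y_0|\le1/\log^2N$. With (T1), this proves claim 1.

For claim 2, one boundary move contributes $c'R(x,x_n)Ty_n$ to $c'E[U(x)]$ at the far end of edge $n$. The entries of $T$ are nonnegative, $R$ is diagonal with entries in $[0,1]$, and $Tc\le c$ entrywise. The contribution is thus at most $c_1/\log^2N$ in absolute value.

Since $Ty_0$ is a multiple of $e_2$, the contribution vanishes unless either $n=0$ and $x$ is within $2h_2$ of $x_0$, or $n\ge1$ and $x_1$ is within $2h_2$ of $x_0$. By (T1) and (T5), the quantity in claim 2 is at most
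$$\frac{c_1}{J\log^2N}\Big\{N(4h_2)^p+\frac{N}{\log N}\Big\}=o\Big(\frac{c_1}{\log^2N}\Big).\qquad\square$$

#### Step 5: Conditioning on admissibility changes little

**Lemma A4**: $\nu_G(\zeta\text{ admissible})=1-o(1)$.

The design with no movers is typical and has $\nu_G=\Pi_0$. The lemma, whose proof does not use $\Pi$, therefore also shows that the prior is well defined.

*Proof.* (a) *Signs.* By (T5), only $o(J)$ signs on each small cube appear in the likelihood. The other hidden signs are independent and fair. Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, two statements hold on every small cube. Each layer $1,\dots,L$ has a share $\frac12+o(1)$ of positive signs, and
$$\frac1J\sum_{j\notin\text{layer }0}z_j\sigma_j(x)=o(1).\tag{11}$$
Condition on such signs. Components remain independent. By Lemma A3, each $U_j(x)$ in a tree component has a density that is $1+o(1)$ times the standard normal density on the ball of radius $\rho$.

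(b) *Condition (A1).* This holds on cyclic components by definition. There are $N^{1+o(1)}$ coefficients in all, so with probability $1-o(1)$ none exceeds $\log N$ in absolute value. On that event each $U_j$ is Lipschitz within cells, with constant $N^{o(1)}$. There is thus a fixed grid of $N^{o(1)}$ points such that every $x$ has a grid point in its own small cube at which every $U_j$ differs from $U_j(x)$ by at most $1/\log N$.

Since $k=o(\log N)$, in a tree component $P(|U_j(x)|>\rho-1)\le N^{-C_2/2+o(1)}$. As $C_2>2$, a union bound over treatments and grid points gives (A1).

The gradient of $\log M$ is $O(\rho)$ when both arguments have norm at most $\rho+1$. Moving to a grid point and deleting the shift in (9) therefore change each flow by a factor $1+o(1)$.

(c) *Flows between two classes.* Fix a grid point. A *class* is the set of treatments with a given layer and sign. Each class has size of order $J$.

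Rotate to an eigenbasis of $T$, with eigenvalues $t_1,\dots,t_k$. Mehler's formula states that
$$M(u,u')=\sum_{\mathbf n}t^{\mathbf n}H_{\mathbf n}(u)H_{\mathbf n}(u'),$$
where $\mathbf n$ ranges over multi-indices and the $H_{\mathbf n}$ are the orthonormal Hermite polynomials. Put $\Phi(u)=(|t^{\mathbf n}|^{1/2}H_{\mathbf n}(u))_{\mathbf n\ne0}$. Then $M(u,u')-1=\langle\Phi(u),\Omega\Phi(u')\rangle$ for a diagonal operator $\Omega$ with entries $\pm1$.

For a standard normal argument, $E[\Phi\otimes\Phi]$ has operator norm at most $\lambda_0$ and trace at most $(1-\lambda_0)^{-k}$. Mehler's formula with $|t_m|$ in place of $t_m$ also gives, for $|u|\le\rho$ and large $N$,
$$1+|\Phi(u)|^2\le(1-\lambda_0^2)^{-k/2}\exp\Big\{\frac{\lambda_0|u|^2}{1+\lambda_0}\Big\}\le N^{1-\gamma}.\tag{12}$$
In particular $M\le N^{1-\gamma}$ when both arguments lie in this ball. In the sums below, replace by zero every term with an argument outside the ball. This has no effect on event (A1).

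First consider the average of $M(U_j,U_{j'})$ over $j'$ in a class. Condition on the component of $j$, with $|U_j|\le\rho$. By (T1), (T2) and (12), terms from that component or from cyclic components contribute $o(1)$. Every other term has mean $1+o(1)$, because a draw from $\mathcal N(TU_j,I-T^2)$ lies in the ball with probability $1-o(1)$. These terms form independent groups, each with a sum between $0$ and $N^{1-\gamma}\log N$. Bernstein's inequality shows that
$$\text{every such average is }1+o(1),\tag{13}$$
simultaneously for all treatments, classes and grid points, with probability $1-o(1)$.

Next let $\hat\Sigma_{\mathcal S}$ be the average of $\Phi(U_j)\otimes\Phi(U_j)$ over a class $\mathcal S$. Cyclic components contribute $o(1)$ in Hilbert–Schmidt norm. The mean of the remainder is at most $1+o(1)$ times its standard normal value, in the positive semidefinite order. By (T1) and (12), its variance in Hilbert–Schmidt norm is at most
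$$CJ^{-1}(\log N)\,N^{1-\gamma}(1-\lambda_0)^{-k}=N^{-\gamma+o(1)}.$$
Chebyshev's inequality and a union bound over the grid give, with probability $1-o(1)$,
$$\|\hat\Sigma_{\mathcal S}\|_{op}\le\lambda_0+o(1),\qquad\|\hat\Sigma_{\mathcal S}\|_{HS}\le2(1-\lambda_0)^{-k}.$$
For classes $\mathcal S$ and $\mathcal S'$, let $F$ be the matrix with entries $(M(U_j,U_{j'})-1)/\sqrt{|\mathcal S||\mathcal S'|}$. The factorization of $M-1$ now gives
$$\|F\|_{op}\le\lambda_0+o(1),\qquad\|F\|_{HS}^2=\operatorname{tr}(\hat\Sigma_{\mathcal S}\Omega\hat\Sigma_{\mathcal S'}\Omega)\le4(1-\lambda_0)^{-2k}.\tag{14}$$

(d) *Condition (A2).* Give each pair of classes a symmetric weight $w_{\mathcal S\mathcal S'}$. It is $w_l/2$ for equally signed classes in layers $l$ and $l+1\le L$. It is $w_L/2$ between either class of layer $L$ and the last layer, and $w_{L+1}$ between the last layer and itself. All other weights are zero. The weights at a class sum to its limiting share of treatments.

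Let $Q^\circ$ have entries $Jw_{\mathcal S\mathcal S'}M(U_j,U_{j'})/(|\mathcal S||\mathcal S'|)$, evaluated at the grid point associated with $x$. Off the diagonal, $Q_x$ equals $Q^\circ$ up to factors $1+o(1)$. The diagonal of $Q^\circ$ is $O(N^{-\gamma})$. By (13), both matrices have row sums $1+o(1)$, and so $\|Q_x-Q^\circ\|_{op}=o(1)$. The Frobenius bound in (A2) follows from (14) and the definition of $C_1$.

Write $Q^\circ=Q^{(1)}+Q^{(2)}$ according to $M=1+(M-1)$. The matrix $Q^{(1)}$ acts only on the space of vectors that are constant within classes. In the orthonormal basis of class indicators it converges to a fixed symmetric matrix, for which the constant vector has eigenvalue one. Deleting this matrix's entry for the last layer with itself is a rank-one change. It leaves at most two nonzero entries in each row, each at most $\lambda_0/2$. All other eigenvalues therefore have modulus at most $\lambda_0$.

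By (13), $Q^{(2)}$ has norm $o(1)$ on vectors that are constant within classes. By (14) and the Cauchy–Schwarz inequality over pairs of classes, its overall norm is at most $\lambda_0+o(1)$. The two symmetric matrices thus act on orthogonal subspaces, up to $o(1)$, and
$$\|Q_x-J^{-1}\mathbf 1\mathbf 1'\|_{op}\le\lambda_0+o(1).$$
Write an additive function as $f=\bar f+u_o+v_d$ with $u$ and $v$ of mean zero, so that $|f|^2=\bar f^2+J^{-1}(u'u+v'v)$. Then
$$\sum_{o,d}q(o,d,x)f(o,d)^2=(1+o(1))|f|^2+2J^{-1}u'Q_xv .$$
The last term is at most $(\lambda_0+o(1))|f|^2$ in absolute value. Since $\sum_{o,d}q(o,d,x)=1+o(1)$ and $\lambda_0<\lambda$, Assumption MO holds for large $N$. The density of $X_i$ is $1+o(1)$ uniformly.

(e) *Condition (A3).* In $P_\zeta^+$, $\theta(z)\log^2N$ is the integral, over the distribution of $X_i$, of
$$\chi(x)\Big\{c_1\eta(x)\frac1J\sum_jz_j\sigma_j(x)+\frac1J\sum_jz_j\,c'U_j(x)\Big\}.$$
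The integral of $\chi\chi_*$ is bounded away from zero. By (8) and (11), the first part therefore contributes at least a positive constant times $c_1/\log^2N$.

Bound the second part in absolute value and integrate with respect to Lebesgue measure. Cyclic components contribute $O(\rho N^{\gamma/2-1})$. The means in tree components contribute $o(c_1/\log^2N)$, by Lemma A3. Deviations from these means contribute $O(\sqrt{\log N/N})$ in expectation, by (T1) and independence. Since $c_1=N^{-o(1)}$, the first part dominates with probability $1-o(1)$. This gives (A3). $\square$

#### Step 6: Conclusion

Let $\mathbb P^\pm$ be the distribution of the sample when $\zeta\sim\Pi$ and the population is $P^\pm_\zeta$. The design has the same distribution under both, and by Lemma A2 it is typical with probability $1-o(1)$.

Fix a typical design. If $\zeta$ were drawn from $\nu_G$, Lemma A3 would make the two outcome distributions identical. By Lemma A4, the actual posterior is within $o(1)$ of $\nu_G$ in total variation. Hence
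$$\|\mathbb P^+-\mathbb P^-\|_{TV}\to0.$$

Put $t_N=e^{-g_0k}/\log^5N$. By (A3), $\theta(z)\ge t_N$ under the first mixture and $\theta(z)\le-t_N$ under the second. Any estimator therefore has error at least $t_N$ with probability at least $\frac12-o(1)$ under one of them, and so in some population in $\mathcal P_N$. Now
$$t_N=\varepsilon_N^{(1+\delta_2)\sqrt{g_0/g}+o(1)}.$$
Taking $\lambda_0$ close to $\lambda$ and $\delta_2$ small proves the bound for $\theta(z)$.

For the variance, let $y=Bz/(4\bar z)$. In any population in the support of the two mixtures, add $y_{J_{i1}}-y_{J_{i0}}$ to every outcome change, or subtract it from every outcome change. Both modified populations lie in $\mathcal P_N$ for large $N$. Their variances of effects differ by
$$|\vartheta+y|^2-|\vartheta-y|^2=(B/\bar z)\,\theta(z).$$
Applying an estimator of $V$ to the two modified samples therefore gives an estimator of $\theta(z)$. Its root mean squared error is at most $2\bar z/B$ times the worst-case error for $V$. The bound for $V$ follows. $\square$
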